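# Reward-Free Policy Evaluation at Fixed Confidence: A Staircase of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reward-free policy evaluation in the $(\epsilon,\delta)$-PAC model of Russo and Pacchiano (2025), whose bounds describe the limit $\delta\to0$. We determine the instance-optimal sample complexity at every confidence level, up to logarithmic factors, for all MDPs of polylogarithmic diameter whose target policy has transition probabilities $O(1/S)$. For fixed discount $\gamma$ and accuracy $\epsilon$, it is
$$\widetilde\Theta\Big(S^{1+\frac1{2^{k+1}-2}}\sqrt{\log(1/\delta)}+S\log(1/\delta)\Big),\qquad \sum_{t=1}^{k-1}\gamma^t<2\epsilon<\sum_{t=1}^{k}\gamma^t .$$
The exponent of the number of states $S$ is thus a step function of the accuracy. We also show that the asymptotically optimal allocation can be polynomially wasteful. When the target policy jumps to a uniformly random state, this allocation follows the target policy, which costs $\widetilde\Theta(S^{1+1/(2k)})$ steps at fixed $\delta$. For $k\ge2$, an optimal explorer must sample identical states at very different rates.

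## 1 Introduction

This paper asks how many transitions are needed to evaluate a policy at every state and for every reward in $[0,1]^S$, using one controlled trajectory of a discounted Markov Decision Process (MDP).

Russo and Pacchiano (2025) treat this problem as the reward-free case of multi-reward multi-policy evaluation. They give a lower bound $T^\star_\epsilon\log(1/\delta)$ and an algorithm, MR-NaS, with guarantee $4U^\star_\epsilon\log(1/\delta)$, where $U^\star_\epsilon$ is a convex relaxation of $T^\star_\epsilon$. Both statements fix the MDP and let $\delta\to0$. If the target policy jumps to a uniformly random state, both quantities are $O(S)$, and both recommend following the target policy.

At fixed confidence, the scaling and the recommendation both change. Let $k$ be as in the abstract.

- **Lower bound.** On every MDP whose target transition probabilities are $O(1/S)$, any PAC algorithm needs $\Omega\big(S^{1+1/(2^{k+1}-2)}\sqrt{\log(1/\delta)}\big)$ steps (Theorem 4.2).
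- **Tightness.** On each such MDP, some PAC algorithm matches this bound plus $S\log(1/\delta)$, up to the diameter and $\log^2S$ (Theorem 5.2). Given a sampler, one algorithm serves all these MDPs with $k-1$ in place of $k$ at fixed $\delta$ (Theorem 5.3).
- **Balanced sampling.** On the uniform chain, following the target policy has exponent exactly $1+1/(2k)$ (Theorem 4.3 and Corollary 6.1). Its excess over $1$ decays like $1/k$, while the optimal excess decays like $2^{-k}$.

The lower bounds come from alternative models that steer the chain through a hidden sequence of growing sets for $k$ steps. Each such model is easy to exclude, but a random one is not.

## 2 Related Work

Characteristic times were developed for bandits by Garivier and Kaufmann (2016) and for MDPs with navigation by Al Marjani et al. (2021). Ariu et al. (2025) treat policy testing, and Poiani et al. (2026) treat bandit problems with infinitely many correct answers. These optimality results are asymptotic in $\delta$. Simchowitz et al. (2017) showed that such results can miss important costs at moderate confidence in bandits.

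For a single reward, Khamaru et al. (2021) give instance-dependent bounds for sup-norm evaluation. For many rewards, worst-case bounds for episodic policy learning range from linear in $S$ to quadratic in the reward-free case (Jin et al., 2020; Chen and Zhang, 2026). In these results the accuracy does not affect the exponent of $S$.

The closest techniques come from distribution testing. Identity testing on $S$ points takes order $\sqrt S$ samples (Paninski, 2008; Diakonikolas et al., 2018). Testing from each state gives $S^{3/2}$ scalings for Markov chain identity (Wolfer and Kontorovich, 2020) and mixing (Bhattacharya and Valiant, 2015, improving Batu et al., 2013). Our case $k=1$ is essentially this known phenomenon. To our knowledge, the exponents for $k\ge2$ and the separation between them are new.

We also use the truncated second-moment method (see Banks et al., 2016) and an exponential supermartingale of Bercu and Touati (2008). Our hierarchy of sampling rates resembles the one Thorup and Zwick (2006) use for graph emulators.

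## 3 Problem Setting

### 3.1 Markov Decision Processes

**Discounted MDPs.** An MDP $M$ has $S$ states, a finite action set $\mathcal A$ and discount $\gamma\in(0,1)$. Fix a deterministic target policy $\pi$, and let $P$ be its transition matrix. The value of $r\in[0,1]^S$ is $V_r=\sum_{t\ge0}\gamma^tP^tr$. For another model $M'$ we write $P'$ and $V'_r$.

**Assumptions.** Following Russo and Pacchiano, we call an MDP *admissible* if it is communicating and is aperiodic under the uniform policy. Its diameter $D\ge1$ is the maximum, over pairs of states, of the least expected travel time.

We call $P$ *$\kappa$-diffuse* if $P(x,y)\le\kappa/S$ for all $x,y$. This condition describes the instances we analyze. Algorithms must remain correct without it.

**Additional notation.** Put $g_j=\sum_{t=1}^j\gamma^t$. Throughout, $k\ge1$ is the integer with
$$g_{k-1}<2\epsilon<g_k.$$
Apart from the jump points $2\epsilon=g_j$, this covers every nontrivial accuracy: if $2\epsilon\ge\gamma/(1-\gamma)$, the answer $r(x)+\gamma/(2(1-\gamma))$ needs no samples. For $\delta\le1/4$, let
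$$L=\log(1/\delta),\qquad \ell=\lceil\log(S/\delta)\rceil,\qquad q_j=S^{1/(2^j-1)}.$$
Constants $c,C>0$ depend only on $(\gamma,\epsilon,\kappa)$, and $S$ exceeds such a constant. The notation $\widetilde\Theta$ also hides powers of $\log S$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

### 3.2 Online Reward-Free Policy Evaluation

A possibly randomized algorithm chooses actions along one trajectory, stops at time $\tau$, and returns a vector $\hat V_r$ for each $r$. Its answer is *correct for $M$* if $\|\hat V_r-V_r\|_\infty\le\epsilon$ for all $r\in[0,1]^S$. It is *PAC* if, on every admissible MDP with the given states and actions, it stops almost surely and is correct with probability at least $1-\delta$.

The best possible instance-specific lower bound is
$$\tau^\star(M)=\inf_{\text{PAC algorithms}}\mathbb E_M[\tau].$$
We write $N_\tau(x)$ for the number of times $\pi(x)$ is played in $x$. Our lower bounds also apply to any multi-policy problem containing the pair $(\pi,[0,1]^S)$.

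## 4 Minimal Sample Complexity at Fixed Confidence

We first describe the alternative models, and then bound the cost of excluding them. The theorems of this section are proved in Appendix A.

### 4.1 Alternative Models

Let $\eta_0=\min\{1/8,\ (1-\gamma)(g_k-2\epsilon)/(4\kappa)\}$. A kernel $P'$ is a *funnel* if there are a state $x_0$ and a set $R$ with
$$|R|\le2\eta_0S,\qquad (P')^t(x_0,R)=1\quad\text{for }1\le t\le k.$$

**Lemma 4.1.** *Let $M$ be admissible with $P$ $\kappa$-diffuse. Obtain $M'$ by replacing $P$ with a funnel. On $M'$, a PAC algorithm stops with an answer correct for $M$ with probability at most $\delta$.*

*Proof.* For $r=\mathbf 1_R$,
$$V'_r(x_0)-V_r(x_0)\ge g_k-\frac{2\kappa\eta_0}{1-\gamma}>2\epsilon.$$
So no answer is correct for both models. This remains true for the admissible model with kernel $(1-\zeta)P'+\zeta P$ when $\zeta>0$ is small. Apply the PAC guarantee to that model on $\{\tau\le T\}$. Let $\zeta\to0$ and then $T\to\infty$. ∎

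### 4.2 Sample Complexity Lower Bound

**Theorem 4.2.** *If $M$ is admissible and $P$ is $\kappa$-diffuse, then for every $\delta\le1/4$,*
$$\tau^\star(M)\ge c\,S\big(\sqrt{q_kL}+L\big).$$

**Scaling.** Here is the intuition for constant $\delta$. The funnel passes through hidden sets of sizes $1=m_0,m_1,\dots,m_k\approx S$. With a budget of $nS$ steps, the learner takes about $nm_i$ samples from the $i$-th set. These samples show no repeated successor as long as $m_{i+1}\gtrsim(nm_i)^2$. The recursion reaches $S$ when $n^{2^{k+1}-2}\approx S$.

### 4.3 The Cost of Balanced Sampling

A learner benefits most from its $nm_i$ samples if they come from very few states. If it spreads them evenly, a much narrower funnel, with $m_{i+1}\approx n^2m_i$, stays hidden.

**Theorem 4.3.** *Let $M$ be admissible with $P(x,y)=1/S$ for all $x,y$. For $\delta\le1/4$, every PAC algorithm satisfies*
$$\mathbb P_M\Big(\max_xN_\tau(x)\ge c\,S^{1/(2k)}/\log S\Big)\ge\tfrac18 .$$

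In this regime the funnel produces many repeated successors, so the birthday argument fails. We instead make the funnel doubly stochastic, and show that it cannot be reliably detected when its observed transitions typically form a forest.

## 5 Multiscale Testing for Policy Evaluation

To bound $\tau^\star(M)$ from above, we use $M$ as a reference model. The algorithm is correct on every true model $M'$, and fast when $M'=M$. It uses the following result.

**Fact 5.1** (Diakonikolas et al., 2018, Theorem 2). *Let $p$ be a known distribution on $m$ points, let $\eta\in(0,1)$ and let $\lambda\ge1$. A test using $O(\eta^{-2}(\sqrt{m\lambda}+\lambda))$ independent samples from $p'$ distinguishes $p'=p$ from $d_{\rm TV}(p,p')\ge\eta$, with both error probabilities at most $e^{-\lambda}$.*

**Sampling rule.** A *draw* from $x$ consists of travelling to $x$, playing $\pi(x)$ and recording the next state. Fix $\eta\in(0,1)$ with $3\eta/(1-\gamma)^2\le\epsilon-g_{k-1}/2$. We use one of two schedules, for $0\le i\le k$:

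- *Multiscale:* $m_i=\lceil q_k\rceil^{2^i-1}$ and $b_i=\min(m_i,\ell)$.
- *Balanced:* $m_i=b_i=\lceil S^{1/k}\rceil^i$.

First make $C\ell$ draws from every state, form the empirical kernel $\hat P$, and check that $\|(\hat P-P)P\|_\infty\le\eta$. Then run the following stage for $i=0,\dots,k-1$.

1. Partition the states into $\min(S,\lceil4\kappa m_{i+1}/\eta\rceil)$ blocks whose sizes differ by at most one.
2. Put each state in a pool $W_i$ independently with probability $\min(1,8b_i/m_i)$.
3. For each $I\subseteq W_i$ of size $b_i$, test whether the averages of the rows of $P'$ and of $P$ over $I$ induce the same distribution on blocks. Use Fact 5.1 with distance $\eta/2$ and $\lambda_i=b_i\log S+4\ell$. All these tests share their draws.

**Stopping rule.** If every check passes, return
$$\hat V_r=r+\frac{g_{k-1}}2\mathbf 1+\sum_{t\ge k}\gamma^tP^tr. \tag{1}$$
Otherwise make $C(S+L)$ new draws from every state and return the plug-in values.

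The answer (1) guesses $1/2$ for the rewards at times $1,\dots,k-1$. It spends part of the allowed error to avoid verifying those steps.

**Theorem 5.2.** *Let $M$ be admissible with $P$ $\kappa$-diffuse, and let $\delta\le1/4$. Both schedules give PAC algorithms. The multiscale schedule gives*
$$\tau^\star(M)\le C\,D\,S\big(\sqrt{q_kL}+L\big)\log^2S.$$
*The balanced schedule makes equally many draws from every state. Under $M$, the expected number per state is at most $C(S^{1/(2k)}\sqrt\ell+\ell)$.*

**Without a reference model.** At fixed confidence, knowing $P$ is worth at most one step of the staircase.

**Theorem 5.3.** *Let $k\ge2$, and suppose draws can be requested from any state. There is one PAC algorithm, depending only on $(S,\gamma,\epsilon,\kappa,\delta)$, that makes at most $CS\sqrt{q_{k-1}}\,\ell^2$ draws in expectation on every $\kappa$-diffuse kernel.*

Both theorems are proved in Appendix B.

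## 6 Examples

**Settings.** Let $M_{\rm chain}$ have one action, which jumps to a uniformly random state. Let $M_{\rm nav}$ have the same target action and two more actions, $x\mapsto2x$ and $x\mapsto2x+1$ modulo $S$. Its diameter is at most $\lceil\log_2S\rceil$.

In both MDPs, the relaxed characteristic time of an allocation $\omega$ is
$$U_\epsilon(\omega)=\frac{\gamma^2(1-1/S)^2}{2\epsilon^2(1-\gamma)^2\min_x\omega(x,\pi(x))}.$$
Its unique minimizer is $\omega(x,\pi(x))=1/S$, the allocation obtained by following $\pi$. By concavity and symmetry of $T_\epsilon(\omega)^{-1}$, this allocation is optimal for the unrelaxed bound too. Neither criterion assigns any value to the extra actions.

**Corollary 6.1.** *For fixed $\delta\le1/4$,*
$$\tau^\star(M_{\rm nav})=\widetilde\Theta\big(S^{1+1/(2^{k+1}-2)}\big),\qquad \tau^\star(M_{\rm chain})=\widetilde\Theta\big(S^{1+1/(2k)}\big).$$

*Proof.* The first claim combines Theorems 4.2 and 5.2.

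In $M_{\rm chain}$, the states after the first are independent and uniform. Collecting $n$ transitions from every state therefore takes $O(S(n+\log S))$ expected steps, and the balanced schedule gives the upper bound. For the lower bound, let $n_0$ be the threshold in Theorem 4.3. With probability $1-o(1)$, no state is visited $n_0$ times in $Sn_0/4$ steps. Hence $\mathbb P(\tau>Sn_0/4)\ge1/8-o(1)$. ∎

| $k$ | Exponent in $M_{\rm nav}$ | Exponent when following $\pi$ | Order of $L$ at which $\tau^\star(M_{\rm nav})$ becomes $\widetilde\Theta(SL)$ |
|---|---|---|---|
| 1 | $3/2$ | $3/2$ | $S$ |
| 2 | $7/6$ | $5/4$ | $S^{1/3}$ |
| 3 | $15/14$ | $7/6$ | $S^{1/7}$ |
| 4 | $31/30$ | $9/8$ | $S^{1/15}$ |

For example, $\gamma=0.99$ and $\epsilon=1$, one percent of the value range, give $k=3$.

**Discussion.** Russo and Pacchiano state their lower bound under the assumption that every state has a value deviation above $2\epsilon/\gamma$. The uniform kernel violates it for $k\ge2$, but the gap does not depend on this. Let the target action in $M_{\rm nav}$ instead jump uniformly within the current half of the state space, with $S$ even. This kernel is $2$-diffuse, has deviation $1/(1-\gamma)>2\epsilon/\gamma$ at every state, and has $U^\star_\epsilon=\Theta(S)$. Theorems 4.2 and 5.2 give it the same complexity as $M_{\rm nav}$.

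## 7 Conclusions

At fixed confidence, the characteristic-time lower bound for reward-free evaluation can be improved by a power of $S$. We identified that power for diffuse target kernels in MDPs of small diameter, and showed that attaining it can require leaving the asymptotically optimal allocation.

Several limits remain. Our constants are not optimized in $\gamma$ and deteriorate near the jump points. The on-policy bounds match only when $\log(1/\delta)$ is polylogarithmic in $S$. The subset tests are not computationally efficient. Finally, we do not determine the best exponent for one algorithm serving all diffuse kernels.

# Appendix

## A Lower Bounds

### A.1 Proof of Theorem 4.2

**Part 1: the term $SL$.** Fix $x$, and replace row $x$ of $P$ by $(1-\zeta)e_x+\zeta P(x,\cdot)$. For $r=e_x$,
$$V'_r(x)-V_r(x)\ge\frac1{1-\gamma(1-\zeta)}-1-\frac{\kappa}{S(1-\gamma)}.$$
This exceeds $2\epsilon$ for a small constant $\zeta$. The new model is admissible, and ${\rm KL}(P(x,\cdot)\,\|\,P'(x,\cdot))\le\log(1/\zeta)$. The standard change of measure (Kaufmann et al., 2016; Al Marjani et al., 2021) gives
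$$\mathbb E_M[N_\tau(x)]\log(1/\zeta)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge L/3.$$
Summing over $x$ gives $\tau^\star(M)\ge cSL$.

It remains to treat $L\le q:=q_k$. Put $n=c_0\sqrt{qL}$ for a small constant $c_0$, and suppose a PAC algorithm has $\mathbb E_M\tau\le nS/8$.

**Part 2: a random funnel.** Set $m_i=\lfloor q\rfloor^{2^i-1}$ for $i<k$, and $m_k=\lfloor\eta_0S\rfloor$. Then $m_{i+1}\ge\eta_0qm_i^2/2$, so
$$\frac{nm_i}{m_{i+1}}\le\frac{2c_0}{\eta_0},\qquad \frac{(nm_i)^2}{m_{i+1}}\le\frac{2c_0^2L}{\eta_0}. \tag{2}$$

Choose independent uniformly random sets $B_i$ of size $m_i$, and put $B_i^\circ=B_i\setminus\bigcup_{j<i}B_j$. For $i<k$ and $x\in B_i^\circ$, let $P_B(x,\cdot)$ be $P(x,\cdot)$ conditioned on $B_{i+1}$. If $P(x,B_{i+1})=0$, use the uniform law on $B_{i+1}$ instead. Leave all other rows unchanged.

Started in $B_0$, this chain lies in $B_1\cup\dots\cup B_t$ at each time $1\le t\le k$. Since $\sum_{i\ge1}m_i\le2\eta_0S$, it is a funnel.

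Let $\mathcal E$ be the event that $\tau\le nS$, the answer is correct for $M$, and each state is the endpoint of at most $2\kappa n$ target transitions. In the first $\lfloor nS\rfloor$ steps, each such endpoint count is dominated by ${\rm Bin}(\lfloor nS\rfloor,\kappa/S)$. Since $n$ is at least a constant times a power of $S$,
$$\mathbb P_M(\mathcal E)\ge1-\tfrac18-\tfrac14-Se^{-\kappa n/3}\ge\tfrac12 .$$

**Part 3: the likelihood ratio.** Fix a transcript in $\mathcal E$ that is possible under $M$, and write $N(x)=N_\tau(x)$. Let $N_i=\sum_{x\in B_i^\circ}N(x)$. Let $O_i$ be the set of endpoints of those $N_i$ transitions. The likelihood ratio of $P_B$ to $P$ is
$$\mathcal L_B=\prod_{i<k}\mathbf 1\{O_i\subseteq B_{i+1}\}\prod_{x\in B_i^\circ}P(x,B_{i+1})^{-N(x)},$$
read as zero if an indicator vanishes.

Define a second law $\mathbb Q$ on the sets. The set $B_0$ is uniform. Given $B_0,\dots,B_i$, the set $B_{i+1}$ is uniform among the $m_{i+1}$-element supersets of $O_i$. If there are none, it is uniform among all $m_{i+1}$-element sets.

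Write $m=m_{i+1}$ and $z_i=N_i^2/m$. If $N_i\le m/2$, a uniform $m$-set contains $O_i$ with probability at least
$$\prod_{j<N_i}\frac{m-j}{S}\ge(m/S)^{N_i}e^{-z_i}.$$
Also, $\log u\le u-1$ gives
$$\prod_{x\in B_i^\circ}P(x,B_{i+1})^{-N(x)}\ge(S/m)^{N_i}e^{-Y_i},$$
where
$$Y_i=\frac1m\sum_{y\in B_{i+1}}w_i(y),\qquad w_i(y)=\sum_{x\in B_i^\circ}N(x)\big(SP(x,y)-1\big).$$
Consequently,
$$\mathbb E_B\mathcal L_B\ge\mathbb E_{\mathbb Q}\Big[\mathbf 1\{N_i\le m_{i+1}/2\ \ \forall i<k\}\,e^{-\sum_{i<k}(z_i+Y_i)}\Big]. \tag{3}$$

**Part 4: bounding $N_i$ and $Y_i$.** Let $u_i=\max_y\mathbb Q(y\in B_i)$, so $u_0=1/S$. Every state has at most $2\kappa n$ observed predecessors under the target action. A state outside $O_i$ enters $B_{i+1}$ with conditional probability at most $m_{i+1}/S$. Thus
$$u_{i+1}\le2\kappa n\,u_i+m_{i+1}/S.$$
For small $c_0$, (2) and induction give $u_i\le2m_i/S$. Since $\sum_xN(x)\le nS$, we get $\mathbb E_{\mathbb Q}N_i\le2nm_i$. So $N_i\le32k\,nm_i\le m_{i+1}/2$, except with probability $1/(16k)$.

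Now condition on $B_0,\dots,B_i$ with $N_i\le m/2$. We have $\sum_yw_i(y)=0$ and $|w_i|\le\kappa N_i$. The average of $w_i$ over a uniform $m$-set therefore has mean zero and variance at most $\kappa^2z_i$.

We can generate $B_{i+1}$ from a uniform $m$-set by inserting the missing elements of $O_i$ and deleting equally many uniformly chosen elements outside $O_i$. This changes the average by at most $2\kappa z_i$. By Chebyshev's inequality,
$$Y_i\le2\kappa z_i+4\kappa\sqrt{kz_i},$$
except with probability $1/(16k)$.

All these bounds hold together with $\mathbb Q$-probability at least $7/8$. By (2) and $L\ge1$, they imply $\sum_i(z_i+Y_i)\le L/10$ when $c_0$ is small. So (3) is at least $\frac78\delta^{1/10}$. Lemma 4.1 now yields
$$\delta\ge\mathbb E_B\,\mathbb P_{P_B}(\mathcal E)\ge\mathbb E_M[\mathbf 1_{\mathcal E}\,\mathbb E_B\mathcal L_B]\ge\tfrac7{16}\delta^{1/10}.$$
This is false for $\delta\le1/4$. ∎

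### A.2 Proof of Theorem 4.3

**Part 1: a doubly stochastic funnel.** Let $d=\lfloor(\eta_0S)^{1/k}\rfloor$ and $\theta=1/d$. Consider labelings $\sigma$ of the states by $\{0,\dots,k,*\}$. Let $\Sigma$ be the set of labelings in which each label $i\le k$ occurs exactly $d^i$ times. Write $p_a$ for the resulting frequency of label $a$, and put $\alpha=p_0+\dots+p_{k-1}\le1/2$.

Define a kernel $\Lambda$ on labels. It sends $i$ to $i+1$ for $i<k$. From $a\in\{k,*\}$,
$$\Lambda(a,b)=\frac{p_b\big(1-\theta\,\mathbf 1\{b\in\{1,\dots,k\}\}\big)}{1-\alpha}.$$
Since $\theta p_{i+1}=p_i$, the rows sum to one and $p$ is stationary. Put $w(a,b)=\Lambda(a,b)/p_b$. For $\sigma\in\Sigma$, the kernel
$$P_\sigma(x,y)=w(\sigma_x,\sigma_y)/S$$
is a doubly stochastic funnel.

The squared Hilbert–Schmidt norm of $\Lambda$ on $L^2(p)$ is
$$\sum_{a,b}\frac{p_a\Lambda(a,b)^2}{p_b}\le k\theta+1.$$
Indeed, each label $i<k$ contributes $\theta$, and the other two together contribute at most $1$. Constant functions account for $1$. Hence $\Lambda$ and its time reversal have norm at most $\sqrt{k\theta}$ on centered functions. The singular value decomposition gives
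$$w(a,b)-1=\sum_{j=1}^{k+1}s_j\phi_j(a)\psi_j(b), \tag{4}$$
where $0\le s_j\le1$ and the $\phi_j,\psi_j$ are centered unit vectors in $L^2(p)$.

Put $n=c_0\sqrt d$, with $c_0$ small in terms of $k$.

**Part 2: concentration on a forest.**

**Lemma A.1.** *Let $F$ be a set of directed edges on the states whose underlying multigraph is a forest of maximum degree at most $4n$. Then*
$$\mu(\sigma)=\prod_xp_{\sigma_x}\prod_{(x,y)\in F}w(\sigma_x,\sigma_y)$$
*is a probability law on all labelings. Let $Q$ be a set of states, let $\phi$ be a centered unit vector in $L^2(p)$, and put $X=\sum_{x\in Q}\phi(\sigma_x)$. With $v=70(k+2)nS$,*
$$\mathbb E_\mu\big[e^{X^2/(4v)}\mathbf 1_\Sigma\big]\le\sqrt2.$$

*Proof.* Root each tree. Draw the root labels from $p$. Draw each child's label from its parent's label using $\Lambda$ or its time reversal, according to the direction of the edge. This generates $\mu$.

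Let $h_x(a)$ be the expected contribution to $X$ of the subtree rooted at $x$, given $\sigma_x=a$. This function is centered. There are at most $(4n)^j$ descendants at depth $j$, so for small $c_0$,
$$\|h_x\|_{L^2(p)}\le\sum_{j\ge0}\big(4n\sqrt{k\theta}\big)^j\le2.$$
In particular, $h_x(a)^2\le4/p_a$.

Reveal the labels with parents before children, and put $\xi_x=h_x(\sigma_x)-\mathbb E[h_x(\sigma_x)\mid\text{past}]$. Summing the identities
$$h_x(\sigma_x)=\mathbf 1_Q(x)\phi(\sigma_x)+\sum_{y\text{ child of }x}\mathbb E[h_y(\sigma_y)\mid\sigma_x]$$
shows that $X=\sum_x\xi_x$.

Let $v_x=\mathbb E[h_x(\sigma_x)^2\mid\text{past}]$. For a root, $v_x\le4$. Any kernel $K$ that preserves $p$ has $K(a,b)\le p_b/p_a$. So if the parent of $x$ has label $a$, then $v_x\le4/p_a$.

On $\Sigma$ we have $\sum_x1/p_{\sigma_x}=(k+2)S$. Each parent has at most $4n$ children, so on $\Sigma$,
$$G:=\sum_x\big(\xi_x^2+\mathbb E[\xi_x^2\mid\text{past}]\big)\le\sum_x\big(2h_x(\sigma_x)^2+3v_x\big)\le v.$$

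The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. Applying it to each $t\xi_x$ in turn gives $\mathbb E_\mu e^{tX-t^2G/2}\le1$. Hence $\mathbb E_\mu[e^{tX}\mathbf 1_\Sigma]\le e^{t^2v/2}$ for all real $t$. Averaging over $t\sim\mathcal N(0,1/(2v))$ proves the lemma. ∎

**Part 3: a truncated second moment.** Consider observing ${\rm Poisson}(n)$ independent transitions from each state. Let $\mathbb P_0$ and $\mathbb P_\sigma$ be the laws under the uniform kernel and under $P_\sigma$. The edge counts $E_{xy}$ are independent Poisson variables, and
$$\mathcal L_\sigma=\frac{d\mathbb P_\sigma}{d\mathbb P_0}=\prod_{x,y}w(\sigma_x,\sigma_y)^{E_{xy}}.$$

Fix $\sigma\in\Sigma$. Let $A$ be the set of states with labels $0,\dots,k-1$, and $R$ the set with labels $1,\dots,k$. Let $F$ be the multigraph of observed transitions out of states in $A$. Let $\mathcal G_\sigma$ be the event that $F$ is a forest of maximum degree at most $4n$.

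Under $\mathbb P_\sigma$, the symmetric matrix $H$ of edge rates of $F$ has ${\rm tr}\,H^2=2kn^2\theta=2kc_0^2$. There are no loops. The expected number of cycles, including parallel pairs, is at most
$$\sum_{j\ge2}{\rm tr}\,H^j\le\sum_{j\ge2}(2kc_0^2)^{j/2}.$$
Each degree is Poisson with mean at most $2n$, and $n$ grows as a power of $S$. Thus $\mathbb P_\sigma(\mathcal G_\sigma)\ge3/4$ for small $c_0$.

Let $\sigma,\sigma'$ be independent and uniform on $\Sigma$, and put $Z=\mathbb E_\sigma[\mathcal L_\sigma\mathbf 1_{\mathcal G_\sigma}]$. Then
$$\mathbb E_0Z^2\le\mathbb E_\sigma\,\mathbb E_{\mathbb P_\sigma}\big[\mathbf 1_{\mathcal G_\sigma}\,\mathbb E_{\sigma'}\mathcal L_{\sigma'}\big].$$

Fix $\sigma$, a forest $F$ satisfying $\mathcal G_\sigma$, and $\sigma'\in\Sigma$. Put $J(x,y)=w(\sigma'_x,\sigma'_y)-1$. Averaging $\mathcal L_{\sigma'}$ over the transitions from states outside $A$ gives $e^\Phi\prod_{(x,y)\in F}w(\sigma'_x,\sigma'_y)$, where
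$$\Phi=\frac{n}{(1-\alpha)S}(\mathbf 1-\mathbf 1_A)^\top J(\mathbf 1-\theta\mathbf 1_R)=\frac{n\theta}{(1-\alpha)S}\,\mathbf 1_A^\top J\,\mathbf 1_R.$$
The second equality holds because $J$ has zero row and column sums. By (4),
$$\Phi\le\frac{n\theta}{S}\sum_{j=1}^{k+1}\Big[\Big(\sum_{x\in A}\phi_j(\sigma'_x)\Big)^2+\Big(\sum_{y\in R}\psi_j(\sigma'_y)\Big)^2\Big].$$
Since $n^2\theta=c_0^2$, we have $2(k+1)n\theta/S\le1/(4v)$ for small $c_0$. Hölder's inequality and Lemma A.1 give $\mathbb E_\mu[e^\Phi\mathbf 1_\Sigma]\le\sqrt2$.

The uniform law on $\Sigma$ is $p^{\otimes S}$ conditioned on its most likely vector of label counts. There are at most $(S+1)^{k+1}$ such vectors. Therefore
$$\mathbb E_0Z^2\le\frac{\sqrt2}{p^{\otimes S}(\Sigma)}\le\sqrt2\,(S+1)^{k+1}. \tag{5}$$

**Part 4: from an algorithm to a test.** Let $K=\lceil C_1\log S\rceil$ and $n_0=\lfloor n/(2K)\rfloor$. Suppose a PAC algorithm has $\mathbb P_M(\max_xN_\tau(x)>n_0)\le1/8$.

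Given the Poisson data, reject if some state has fewer than $n/2$ samples. Otherwise simulate $K$ independent runs, giving each run $n_0$ samples per state. Simulate the non-target actions from $M$. A run accepts if it stops within its allowance with an answer correct for $M$.

A run accepts with probability at least $5/8$ under $\mathbb P_0$. By Lemma 4.1, it accepts with probability at most $1/4$ under each $\mathbb P_\sigma$. Reject unless most runs accept. For large $C_1$, both error probabilities are at most $S^{-k-2}$. By Cauchy–Schwarz and (5),
$$\tfrac12\le\mathbb E_\sigma\mathbb P_\sigma(\mathcal G_\sigma,\ \text{reject})=\mathbb E_0[Z\mathbf 1_{\text{reject}}]\le\big(\sqrt2\,(S+1)^{k+1}S^{-k-2}\big)^{1/2}.$$
This is false for large $S$. Since $n_0\ge cS^{1/(2k)}/\log S$, the theorem follows. ∎

## B Upper Bounds

### B.1 Proof of Theorem 5.2

**Part 1: implementation.** To reach $x$, repeat the following round, stopping as soon as $x$ is visited. Follow for $\lceil2D\rceil$ steps a policy that minimizes the expected travel time in $M$. Then play a geometric number, with mean two, of uniformly random actions.

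In $M$, each round succeeds with probability at least $1/2$, so a draw costs $O(D)$ expected steps. In any communicating MDP, the success probability of a round is bounded away from zero, so the draw finishes almost surely. By the strong Markov property, the recorded transitions are independent samples from the rows of $P'$.

A test in stage $i$ needs $\nu_i\le C(\sqrt{m_{i+1}\lambda_i}+\lambda_i)$ samples. Generate one sequence of $\nu_i$ independent uniform indices in $\{1,\dots,b_i\}$, and let $n_i$ be its largest multiplicity. Make $n_i$ draws from every state of $W_i$.

For each $I$, order its elements and read the stored draws from the beginning, as directed by the index sequence. This yields $\nu_i$ independent samples from the average row of $I$. Moreover,
$$\mathbb En_i\le\log\mathbb Ee^{n_i}\le\log\big(b_ie^{(e-1)\nu_i/b_i}\big)\le2\nu_i/b_i+\log S.$$

**Part 2: the first check and the fallback.** Every row of $P$ has squared Euclidean norm at most $\kappa/S$. With $n$ draws from $x$, the vector $\hat P(x,\cdot)P$ is an average of $n$ independent rows of $P$. Hence
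$$\mathbb E\|(\hat P-P')(x,\cdot)P\|_1\le\sqrt{\kappa/n}.$$
Changing one draw changes this norm by at most $2/n$. For $n=C\ell$, McDiarmid's inequality and a union bound give
$$\|(\hat P-P')P\|_\infty\le\eta\quad\text{with probability at least }1-e^{-4\ell}, \tag{6}$$
for every $P'$.

In the fallback, $C(S+L)$ draws per state estimate every row to $\ell_1$ error $\epsilon(1-\gamma)^2$ with probability at least $1-\delta/2$. On that event, all plug-in values are $\epsilon$-accurate.

**Part 3: correctness.** The answer (1) is deterministic. Suppose it is incorrect for $M'$. It suffices to show that some check fails with probability at least $1-\delta/2$. By (6), we may assume $\|(P'-P)P\|_\infty\le2\eta$.

Replacing $r$ by $\mathbf 1-r$ reverses the sign of $V'_r-\hat V_r$. So we can fix $r$ and $x$ with $V'_r(x)-\hat V_r(x)>\epsilon$. Define
$$Z_{k-1}=\{y:(P'r-Pr)(y)>\eta\},\qquad Z_i=\{y:P'(y,Z_{i+1})>\eta\}\quad(i<k-1).$$

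Suppose $Z_0$ were empty. Since $P'\mathbf 1_{Z_{i+1}}\le\eta+\mathbf 1_{Z_i}$, we would have $(P')^{t-1}\mathbf 1_{Z_{k-1}}\le(k-1)\eta$ for all $t\ge k$. Therefore
$$(P')^tr\le(P')^{t-1}Pr+k\eta.$$
Also,
$$(P')^{t-1}P-P^t=\sum_{j=0}^{t-2}(P')^j(P'-P)P^{t-1-j},$$
and each summand has norm at most $2\eta$. Thus $(P')^tr\le P^tr+3t\eta$ for $t\ge k$. This gives
$$V'_r-\hat V_r\le\frac{g_{k-1}}2+\frac{3\eta}{(1-\gamma)^2}\le\epsilon,$$
a contradiction.

So $|Z_0|\ge1=m_0$. Take the largest $i<k$ with $|Z_i|\ge m_i$. Either $W_i$ contains every state, or $b_i\ge\ell$ and $|W_i\cap Z_i|$ is binomial with mean at least $8b_i$. In both cases, $W_i\cap Z_i$ contains a set $I$ of size $b_i$ with probability at least $1-e^{-3\ell}$.

- If $i=k-1$, the blocks are singletons. The reward $r$ shows that the two average rows over $I$ are at total variation distance more than $\eta$.
- If $i<k-1$, then $|Z_{i+1}|<m_{i+1}=o(S)$. Each block has at most $\eta S/(2\kappa m_{i+1})$ states. The blocks meeting $Z_{i+1}$ thus have total mass at most $\eta/2$ under every row of $P$. They have mass more than $\eta$ under every row of $P'$ indexed by $I$.

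The test for $I$ therefore rejects, except with probability $e^{-4\ell}$. Finally, $e^{-3\ell}+e^{-4\ell}\le\delta/2$.

**Part 4: cost under $M$.** Stage $i$ has at most $S^{b_i}$ tests, so it rejects with probability at most $e^{-4\ell}$. With (6), the fallback has probability at most $(k+1)S^{-4}$, and its expected cost is negligible.

The pool $W_i$ has expected size at most $8Sb_i/m_i$. So the expected number of draws in stage $i$ is at most
$$C\frac S{m_i}\big(\sqrt{m_{i+1}\lambda_i}+\lambda_i\big).$$
For the multiscale schedule, $m_{i+1}=\lceil q_k\rceil m_i^2$ and $\lambda_i\le CL\log^2S$. For the balanced schedule, every pool is the whole state space, $m_{i+1}=\lceil S^{1/k}\rceil m_i$ and $\lambda_i\le5m_i\ell$. Substituting gives both bounds. ∎

### B.2 Proof of Theorem 5.3

Put $j=k-1$, and fix $\eta\in(0,1)$ with $(k+1)\eta/(1-\gamma)\le\epsilon-g_j/2$. For a small constant $\beta>0$, set $m_i=\lceil q_j\rceil^{2^i-1}$ for $i<j$, and $m_j=\lfloor\beta S\rfloor$.

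**Part 1: certifying that the chain spreads.** For each $i<j$, select every state independently with probability $\min(1,4\ell/m_i)$. From each selected state, draw $C\ell$ batches of size $n_i=\lceil C_0\sqrt{m_{i+1}}/\eta\rceil$. If most batches from some state contain a repeated successor, use the fallback of Section 5. These tests cost at most $CS\sqrt{q_j}\,\ell^2$ expected draws.

Suppose a row puts mass more than $\eta$ on a set of at most $m_{i+1}$ states. For a large absolute constant $C_0$, a batch has at least $C_0\sqrt{m_{i+1}}/2$ samples in that set with probability at least $7/8$. Repetitions are least likely under a uniform law, so the batch contains one with probability at least $3/4$.

For a $\kappa$-diffuse row, a batch contains a repetition with probability at most $\kappa n_i^2/(2S)$. This is at most $1/4$ when $\beta$ is small. Choose $C$ so that each majority errs with probability at most $e^{-5\ell}$. A diffuse kernel then triggers the fallback with probability $O(S^{-4})$.

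Consider the property
$$(P')^j(x,Z)\le j\eta\qquad\text{for all }x\text{ and all }|Z|\le m_j. \tag{7}$$
If it fails for a set $Z_j$, define $Z_i=\{y:P'(y,Z_{i+1})>\eta\}$ for $i<j$. As in Appendix B.1, $Z_0$ is nonempty. For the largest $i<j$ with $|Z_i|\ge m_i$, we have $|Z_{i+1}|\le m_{i+1}$. So some state of $Z_i$ is selected and triggers the fallback, except with probability $2e^{-4\ell}$.

**Part 2: estimation.** Suppose the tests pass, and put $\zeta=\beta\eta/4$. Make $C\ell$ new draws per state to form $\hat P$. Apply Hoeffding's inequality to $u^\top(\hat P-P')r$ for all $u\in\{\pm1\}^S$ and $r\in\{0,1\}^S$. With probability at least $1-e^{-4\ell}$,
$$\sup_{r\in[0,1]^S}\|(\hat P-P')r\|_1\le\zeta S. \tag{8}$$

Let $\mathcal H\subset[0,1]^S$ be a smallest set such that every $\hat Pr$ is within $\ell_1$ distance $2\zeta S$ of some $h_r\in\mathcal H$. From each state, run $C(\ell+\log|\mathcal H|)$ new rollouts of sufficiently large constant length. With probability at least $1-e^{-4\ell}$, they give estimates $\hat v_h(x)$ within $\eta$ of
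$$\sum_{t\ge j}\gamma^{t+1}(P')^th(x)$$
for all $x$ and all $h\in\mathcal H$. Return $\hat V_r(x)=r(x)+g_j/2+\hat v_{h_r}(x)$.

Under (8), $|P'r-h_r|$ exceeds $\eta$ on at most $3\beta S/4\le m_j$ states. Under (7) as well,
$$\|(P')^{t+1}r-(P')^th_r\|_\infty\le k\eta\qquad\text{for }t\ge j.$$
The total error is then at most $g_j/2+k\eta/(1-\gamma)+\eta\le\epsilon$. The overall failure probability is at most $\delta/2+4e^{-4\ell}\le\delta$.

**Part 3: cost of the rollouts.** If $P'$ is $\kappa$-diffuse, its squared Frobenius norm is at most $\kappa$. So at most $4\kappa/\zeta^2$ of its singular values exceed $\zeta/2$. Each $P'r$ has Euclidean norm at most $\sqrt S$, and lies within $\zeta\sqrt S/2$ of the span of the corresponding left singular vectors.

It follows that $\{P'r:r\in[0,1]^S\}$ is covered by a constant number of $\ell_1$ balls of radius $\zeta S$. Their centers can be clipped to $[0,1]^S$. Hence $|\mathcal H|\le C$ under (8). A grid gives $|\mathcal H|\le C^S$ in all cases, and (8) fails with probability at most $S^{-4}$. The rollouts therefore cost $O(S\ell)$ expected draws. ∎
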